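\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\H{\mathcal{H}}
\def\F{\mathcal{F}}
\def\W{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Inf}{Inf}

\begin{document}

\title{The Approximation Threshold of Byzantine Fault-Tolerant\\ Min-Max Optimization with Separable Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Byzantine min-max optimization, $n$ agents hold cost functions on a $d$-dimensional hypercube, up to $f$ of the agents are faulty, and a trusted server seeks a point where the largest non-faulty cost is small. Liu and Vaidya held all but $f$ non-faulty agents to the optimal value by a search that is exponential in $d$, and asked for efficient algorithms.

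We determine what polynomial time can achieve when each non-faulty cost is $L$-Lipschitz and is a sum of non-negative convex functions of common disjoint blocks of at most $c$ coordinates. For fixed $c$ and any $k\geq cf$, we hold all but $k$ non-faulty agents to $\frac{k+1}{k+1-cf}$ times the optimum plus $\epsilon$, in time polynomial in $n$, $d$ and $L/\epsilon$. Assuming the Unique Games Conjecture and $\mathrm{P}\neq\mathrm{NP}$, this is optimal for every fixed ratio $k/f$: a factor $\beta$ with $\alpha f$ exceptions is achievable in polynomial time if and only if $c/\alpha+1/\beta\leq1$. We also give a subgradient algorithm that is polynomial for unbounded $c$ and covers a wider class of costs. It attains the same factor with $f$ more exceptions, or with no more if the optimal value is known.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $Q_1,\dots,Q_n$ be cost functions on the hypercube $\W=[0,1]^d$, where $Q_i$ is known only to agent $i$. The agents communicate with a trusted server in synchronous rounds. An unknown set $\F$ of at most $f$ agents, $1\leq f<n/2$, is Byzantine faulty and may send arbitrary messages. The other agents form the set $\H$. The server would like to find a point attaining
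\begin{align}
    v^*=\min_{x\in\W}\max_{i\in\H}Q_i(x).
    \label{eqn:opt}
\end{align}
For example, the agents may be choosing a meeting place. If agent $i$ starts at $z_i$ and travels along each axis at its own speed, then its travel time is
\begin{align}
    Q_i(x)=\sum_{j=1}^d w_{ij}\,|x_j-z_{ij}|,\qquad w_{ij}\geq0.
    \label{eqn:meeting}
\end{align}
The same costs describe a joint decision on $d$ issues that the agents weigh differently.

Liu and Vaidya \cite{LV} introduced this problem. Since \eqref{eqn:opt} is out of reach in general, they minimize the $(f+1)$-th largest of the $n$ costs, which keeps all but $f$ non-faulty costs at most $v^*$. That objective is not convex even when the costs are. They note that gradient descent on it can fail arbitrarily badly, and they search by subdividing $\W$, which takes exponentially many evaluations in $d$. They leave efficient algorithms open.

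To measure what efficiency costs, call an algorithm \emph{$(k,\beta)$-accurate} if, given $\epsilon>0$, it outputs $\widehat{x}\in\W$ such that
\begin{align*}
    Q_i(\widehat{x})\leq\beta v^*+\epsilon\qquad\text{for all but at most $k$ agents $i\in\H$,}
\end{align*}
whatever the faulty agents do. The algorithms of \cite{LV} show that $(f,1)$-accuracy is possible.

Suppose the coordinates are partitioned into known \emph{blocks} of size at most $c$, and write $x_b$ for the part of $x$ in block $b$. A cost is \emph{$c$-separable} if $Q_i(x)=\sum_b q_{ib}(x_b)$ with every $q_{ib}$ convex and non-negative. The costs \eqref{eqn:meeting} are $1$-separable. The problem does not split into one problem per block: the maximum couples the blocks, and trimming each block separately may give up different agents in different blocks. We assume that the non-faulty costs are $L$-Lipschitz, and ``polynomial time'' means polynomial in $n$, $d$, $L/\epsilon$ and the bit length of the reported numbers. We assume no similarity or redundancy among the costs.

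\paragraph{Contributions of this report}
Our main result is an exact threshold.

\begin{claim}
\label{claim:main}
Fix an integer $c\geq1$ and rationals $\alpha>0$, $\beta\geq1$. If
\begin{align*}
    \frac{c}{\alpha}+\frac1\beta\leq1,
\end{align*}
then $c$-separable costs admit a deterministic polynomial-time $(\lfloor\alpha f\rfloor,\beta)$-accurate algorithm. Otherwise, assuming the Unique Games Conjecture, they admit no such algorithm unless $\mathrm{P}=\mathrm{NP}$. For $c=1$, the negative statement already holds for the costs \eqref{eqn:meeting}.
\end{claim}

For instance, for the costs \eqref{eqn:meeting}, $2f$ exceptions permit a factor of $2$ in every dimension, and any smaller constant is hard. A proof of the Unique Games Conjecture has recently appeared as a preprint \cite{UGT}. Granting it, the only assumption left is $\mathrm{P}\neq\mathrm{NP}$.

Section~\ref{sec:lp} gives the algorithm. For every integer $k\geq cf$ it is $(k,\beta_k)$-accurate, where
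\begin{align*}
    \beta_k=\frac{k+1}{k+1-cf}.
\end{align*}
Section~\ref{sec:gradient} shows how gradient methods can be used. It reaches the factor $\beta_k$ with at most $k+f+1$ runs of ordinary subgradient descent, for any $c$ and a wider class of costs. It makes $k+f$ exceptions, or $k$ if $v^*$ is known. Section~\ref{sec:hard} proves the lower bound.

\section{Related work}
\label{sec:related}

Srivastava et al.\ \cite{SNS} studied distributed min-max optimization without faults. Most work on Byzantine optimization, beginning with Su and Vaidya \cite{SV}, concerns the sum of the non-faulty costs. For sums, Gupta and Vaidya \cite{GV} defined weak resilience, which also excuses some non-faulty agents, and achieved it by examining every set of $n-f$ agents. Cambus et al.\ \cite{CMMS} approximate the smallest ball around the non-faulty agents' points. There all agents measure distance in the same norm, whereas our agents may have unrelated costs.

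Optimization with a few violated constraints has been studied in computational geometry \cite{Mat,Chan}. The exact algorithms there are designed for small $d$ or few violations, and repeatedly discarding an optimal basis loses a factor of order $d$ in the number of violations. Our bounds depend on the block size instead of $d$.

Trade-offs of the form $1/\alpha+1/\beta=1$ are known from threshold rounding, for example in project scheduling \cite{Sku} and, closest to our problem, in the chance-constrained covering problems of Xie and Ahmed \cite{XA}. Covering constraints can all be repaired by scaling a solution up, whereas our agents pull in opposite directions. We also count only non-faulty exceptions, without knowing $\F$ or $v^*$. This is the purpose of the schedule in Section~\ref{sec:lp}. The linear program used in each step of that schedule is a lifting in the style of Sherali and Adams \cite{SA}. The charging rule of Section~\ref{sec:gradient} follows the vertex cover algorithm of Bar-Yehuda and Even \cite{BE} and filtering in robust statistics \cite{DKK}. Our addition there is Lemma~\ref{lemma:blame}, which says whom to charge.

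Our lower bound starts from Khot's Unique Games problem \cite{Khot}, as does the hardness of vertex cover \cite{KR}. The random subcube test in it comes from Bansal and Khot \cite{BK} and Svensson \cite{Sve}, and its analysis uses a theorem of Mossel, O'Donnell and Oleszkiewicz \cite{MOO}. We couple $c$ such tests to each agent so that the resulting gap meets our upper bound.

\section{A polynomial-time fault-tolerant algorithm and its performance bounds}
\label{sec:lp}

Throughout this section the non-faulty costs are $c$-separable and $k\geq cf$. When queried at $x$, a non-faulty agent $i$ returns the values $a_b=q_{ib}(x_b)$ and a subgradient $g$ of $Q_i$ at $x$ with $\|g\|\leq L$. We treat these evaluations as exact. A reply that is missing or too long, or that has some $a_b<0$ or $\|g\|>L$, is replaced by zeros. We write $[t]_+=\max\{t,0\}$, and $x^*$ for a point attaining \eqref{eqn:opt}.

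\medskip\noindent\textbf{Models of the costs.}
Take a grid that comes within distance $\epsilon/(4Ld)$ of every point of $[0,1]^c$. For each grid point, the server queries the point $x$ that has this grid point in every block, truncated in smaller blocks. All queries fit in one round. Let $\widetilde q_{ib}(y_b)$ be the maximum of $[a_b+\ip{g_b}{y_b-x_b}]_+$ over the replies of agent $i$, and let $\widetilde Q_i=\sum_b\widetilde q_{ib}$. These models are non-negative, convex and piecewise linear, even for faulty agents. For a non-faulty agent, each block is underestimated by at most $2L\cdot\epsilon/(4Ld)$, so
\begin{align}
    \widetilde Q_i\leq Q_i\leq\widetilde Q_i+\epsilon/2\qquad(i\in\H).
    \label{eqn:model}
\end{align}

\noindent\textbf{A linear program.}
For a set $R\subseteq[n]$, a quota $m\leq|R|$ and a level $v\geq0$, we relax the statement that some $m$ agents of $R$ can be held to cost $v$. The program $\mathrm{LP}(R,m,v)$ has the following variables:
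\begin{itemize}[nosep]
    \item a \emph{presence} $p_i\in[0,1]$ for each agent, with $p_i=0$ for $i\notin R$;
    \item an allowance $t_{ib}\geq0$ for each agent and block;
    \item a weight $w_I\geq0$ and a vector $X_I\in[0,w_I]^d$ for each set $I$ of $1$ to $c+1$ agents.
\end{itemize}
Its constraints are
\begin{align}
    \textstyle\sum_i p_i&\geq m, \label{eqn:quota}\\
    w_I&\geq1-\textstyle\sum_{i\in I}(1-p_i)&&\text{for all }I, \label{eqn:joint}\\
    w_I\,\widetilde q_{ib}(X_{I,b}/w_I)&\leq t_{ib}&&\text{for all $I$, $i\in I$ and $b$}, \label{eqn:allow}\\
    \textstyle\sum_b t_{ib}&\leq v\,p_i&&\text{for all }i. \label{eqn:level}
\end{align}
The left side of \eqref{eqn:allow} is read as $0$ when $w_I=0$. It is a maximum of homogeneous linear functions of $(w_I,X_{I,b})$, so all constraints are linear.

Suppose $A\subseteq R$ has at least $m$ agents and $\widetilde Q_i(x)\leq v$ for all $i\in A$. Then the program has the solution
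\begin{align}
    p_i=\mathbf 1[i\in A],\qquad w_I=\mathbf 1[I\subseteq A],\qquad X_I=w_Ix,\qquad t_{ib}=p_i\,\widetilde q_{ib}(x_b).
    \label{eqn:integral}
\end{align}
In particular it is feasible for $v=\max_i\widetilde Q_i(0)$. Feasibility is monotone in $v$. To \emph{solve} $(R,m)$ means to find by bisection a feasible level within $\epsilon/(2\beta_k)$ of the infimum of the feasible levels, together with a solution.

\medskip\noindent\textbf{Algorithm 1.}
The server adds up solutions until all but $k$ agents have total presence one.
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=*,itemsep=2pt]
    \item Solve $([n],n-f)$. Call this solution $0$, with level $v_0$ and duration $\tau_0=1$. Set $P_i=p_i^0$.
    \item For $s=1,2,\dots$, let $R_s=\{i:P_i<1\}$. If $|R_s|\leq k$, go to Step 3. Otherwise solve $(R_s,k+1)$, obtaining solution $s$ with level $v_s$. Add $\tau_sp_i^s$ to every $P_i$, where the duration $\tau_s$ is the largest number that keeps all $P_i\leq1$.
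    \item Let $K=\{i:P_i=1\}$ and $\overline t_{ib}=\sum_s\tau_st_{ib}^s$. Output a point $\widehat x\in\W$ with
    \begin{align}
        \widetilde q_{ib}(\widehat x_b)\leq\beta_k\,\overline t_{ib}\qquad\text{for all $i\in K$ and all $b$.}
        \label{eqn:output}
    \end{align}
\end{enumerate}

\noindent\textbf{Bounds for the algorithm.}

\begin{claim}
\label{claim:lp}
Let the non-faulty costs be $c$-separable and $L$-Lipschitz, and let $k\geq cf$. Then a point satisfying \eqref{eqn:output} exists, and Algorithm 1 is $(k,\beta_k)$-accurate. For fixed $c$ it runs in polynomial time.
\end{claim}

\begin{proof}
We first bound the total duration $T=\sum_s\tau_s$. By \eqref{eqn:quota},
\[
    n\geq\sum_iP_i\geq(n-f)+(T-1)(k+1),\qquad\text{so}\qquad 0\leq T-1\leq\frac f{k+1}.
\]
Let $I\subseteq K$ have between $1$ and $c+1$ members. Put $\overline w_I=\sum_s\tau_sw_I^s$ and $\overline X_I=\sum_s\tau_sX_I^s$. Every member of $I$ has $P_i=1$, so \eqref{eqn:joint} gives
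\[
    \overline w_I\geq T-|I|(T-1)\geq1-c(T-1)\geq1-\frac{cf}{k+1}=\frac1{\beta_k}.
\]
The point $x_I=\overline X_I/\overline w_I$ lies in $\W$. The constraints \eqref{eqn:allow} are homogeneous and linear, so they hold for the sums as well. Hence
\[
    \widetilde q_{ib}(x_{I,b})\leq\overline t_{ib}/\overline w_I\leq\beta_k\overline t_{ib}\qquad\text{for all $i\in I$ and all $b$.}
\]
Fix a block $b$. In its cube, consider the convex sets $\{y_b:\widetilde q_{ib}(y_b)\leq\beta_k\overline t_{ib}\}$ for $i\in K$. We have shown that any $c+1$ or fewer of them intersect. The dimension is at most $c$, so by Helly's theorem they all intersect. Thus $\widehat x$ exists, and a linear program finds it. By \eqref{eqn:level} and \eqref{eqn:output},
\begin{align}
    \widetilde Q_i(\widehat x)\leq\beta_k\sum_s(\tau_sp_i^s)\,v_s,\qquad\text{where}\quad\sum_s\tau_sp_i^s=1\qquad(i\in K).
    \label{eqn:average}
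\end{align}

Next we compare the levels with $v^*$. Call $s$ \emph{early} if $s=0$ or $|R_s\cap\H|\geq k+1$. The sets $R_s$ decrease, so the early indices form an initial segment. For early $s$, apply \eqref{eqn:integral} with $x=x^*$, taking $A=\H$ if $s=0$ and $A=R_s\cap\H$ otherwise. By \eqref{eqn:model}, level $v^*$ is feasible, and so $v_s\leq v^*+\epsilon/(2\beta_k)$.

After the last early solution is added, at most $k$ non-faulty agents have $P_i<1$. Every other non-faulty agent is in $K$ and has presence zero in all later solutions. For such an agent, only early levels contribute to \eqref{eqn:average}. With \eqref{eqn:model}, this gives $Q_i(\widehat x)\leq\beta_kv^*+\epsilon$.

Finally, each pass through Step 2 brings another agent to $P_i=1$, so there are at most $n$ passes. For fixed $c$, the grid and the programs have polynomial size. The durations solve a triangular linear system in the presences, so they have polynomial bit length.
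\end{proof}

\noindent\textbf{Observation 1.}
For $c=1$ we may take $k=f$, the number of exceptions in \cite{LV}, and the factor is then $f+1$. If $v^*=0$ the factor has no effect, and the guarantee of \cite{LV} is met up to $\epsilon$ in polynomial time.

\section{Gradient-based distributed algorithm}
\label{sec:gradient}

The programs above have more than $\binom{n}{c+1}$ variables. We now work in the original space, and we need less than separability. Call a cost $Q_i$ \emph{$c$-splittable} if, at every $x\in\W$, the agent can return numbers $a_b\geq0$ and a vector $g$ with $\|g\|\leq L$ such that
\begin{align}
    \sum_ba_b=Q_i(x)\qquad\text{and}\qquad\sum_b\big[a_b+\ip{g_b}{y_b-x_b}\big]_+\leq Q_i(y)\quad\text{for all }y\in\W.
    \label{eqn:split}
\end{align}
This holds for $L$-Lipschitz $c$-separable costs and for their pointwise maxima. It also holds, with $c=1$, when $Q_i(x)$ is the distance from $x$ to $z_i$ in any $L$-Lipschitz norm that is invariant under sign changes of coordinates. The norm may depend on $i$. In that case take a subgradient $g$ and $a_j=g_j(x_j-z_{ij})$, and use the sign invariance of the dual norm.

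\medskip\noindent\textbf{One phase.}
A phase works with a non-empty set $K$ of agents and ignores the possibility of faults. Let $N=\lceil dL^2/\epsilon^2\rceil$ and $x^1=0$. In round $t=1,\dots,N$, the server queries $K$ at $x^t$. Let $(a^t,g^t)$ be a reply with the largest total $u_t=\sum_ba_b^t$, and let $i_t$ be its sender. The next point $x^{t+1}$ is the projection of $x^t-(\epsilon/L^2)g^t$ onto $\W$.

The \emph{score} of the phase is $\min_tu_t$, and its \emph{candidate} is a point $x^t$ attaining the score. At the candidate, every non-faulty agent in $K$ has cost at most the score. At the end of the phase the server computes, by linear programming,
\[
    V=\min_{y\in\W}\max_tM_t(y),\qquad\text{where}\quad M_t(y)=\sum_b\big[a_b^t+\ip{g_b^t}{y_b-x_b^t}\big]_+.
\]
If $V$ is much larger than $v^*$, faulty agents are responsible. The next lemma assigns the blame. For a vector $\lambda$ and a set $A$, write $\lambda(A)=\sum_{i\in A}\lambda_i$.

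\begin{lemma}
\label{lemma:blame}
Let the non-faulty costs be $c$-splittable. The score of a phase is at most $V+\epsilon$. Moreover, the server can compute in polynomial time a probability vector $\lambda$ on $K$, and a vector $s$ that vanishes outside the support of $\lambda$, such that
\begin{align}
    s_i\geq\lambda_iV\ \text{ for all }i,\qquad s(K)\leq(c+1)V,\qquad s(\F)\geq V-\lambda(\H)\,v^*.
    \label{eqn:blame}
\end{align}
\end{lemma}

\begin{proof}
For any $y\in\W$, expanding $\|x^{t+1}-y\|^2$ and summing over $t$ gives
\[
    \sum_t\ip{g^t}{x^t-y}\leq\frac{dL^2}{2\epsilon}+\frac{\epsilon N}2\leq\epsilon N.
\]
This uses only $\|g^t\|\leq L$. So some $t$ has $\ip{g^t}{x^t-y}\leq\epsilon$, and for that $t$ we have $M_t(y)\geq u_t-\epsilon$. Taking $y$ to be a point $y^\circ$ that attains $V$ bounds the score.

The optimality conditions at $y^\circ$ provide a probability vector $\mu$ on $\{t:M_t(y^\circ)=V\}$ and numbers $\theta_{tb}\in[0,1]$ with two properties. First, the affine function
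\[
    B_{tb}(y_b)=\theta_{tb}\big(a_b^t+\ip{g_b^t}{y_b-x_b^t}\big)
\]
agrees at $y_b^\circ$ with the $b$-th term of $M_t$. Second, $y^\circ$ minimizes $\sum_{t,b}\mu_tB_{tb}$ over $\W$. The numbers $\mu_t$ and $\mu_t\theta_{tb}$ can be read from an optimal dual solution. Group these terms by sender:
\[
    \lambda_i=\sum_{t:\,i_t=i}\mu_t,\qquad A_{ib}=\sum_{t:\,i_t=i}\mu_tB_{tb}.
\]
Then $A_{ib}(y_b^\circ)\geq0$ and $\sum_bA_{ib}(y_b^\circ)=\lambda_iV$. For each block, $y_b^\circ$ minimizes $\sum_iA_{ib}$ over the cube of that block. By \eqref{eqn:split},
\begin{align}
    \sum_b\big[A_{ib}(x_b^*)\big]_+\leq\sum_{t:\,i_t=i}\mu_tM_t(x^*)\leq\lambda_iv^*\qquad(i\in\H).
    \label{eqn:honest}
\end{align}

Let $J$ be the support of $\lambda$. For a block $b$, consider the cone of vectors $z\in\R^J_{\geq0}$ such that $y_b^\circ$ minimizes $\sum_iz_iA_{ib}$ over the cube. Apart from $z\geq0$, this cone is defined by at most $c$ linear conditions: each partial derivative must be non-negative, non-positive or zero, according to the position of $y_b^\circ$. An extreme ray makes $|J|-1$ independent constraints tight, so it has at most $c+1$ non-zero entries. The all-ones vector lies in the cone. It is therefore the sum of a set $Z_b$ of at most $|J|$ vectors on extreme rays, and such a Carath\'eodory decomposition can be found in polynomial time \cite{Sch}.

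Call $(b,z)$ with $z\in Z_b$ a \emph{dispute} among the agents in the support of $z$. Its value is
\[
    \mathrm{val}(b,z)=\sum_iz_iA_{ib}(y_b^\circ)\geq0.
\]
The values of all disputes sum to $V$. Let $s_i$ be the total value of the disputes that involve agent $i$. Each dispute involves at most $c+1$ agents, so $s(K)\leq(c+1)V$. Keeping only the term of agent $i$ in each value gives $s_i\geq\sum_bA_{ib}(y_b^\circ)=\lambda_iV$.

Finally, consider a dispute that involves no faulty agent. By the definition of the cone,
\[
    \mathrm{val}(b,z)\leq\sum_iz_iA_{ib}(x_b^*)\leq\sum_{i\in\H\cap J}z_i\big[A_{ib}(x_b^*)\big]_+.
\]
Since $\sum_{z\in Z_b}z_i=1$, \eqref{eqn:honest} shows that such disputes have total value at most $\lambda(\H)v^*$. Every other dispute is counted at least once in $s(\F)$. This proves the last inequality in \eqref{eqn:blame}.
\end{proof}

\noindent\textbf{Algorithm 2.}
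The server may optionally be given a bound $v\geq v^*$. It starts with $K=[n]$ and a \emph{suspicion} $\sigma_i=0$ for each agent.
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=*,itemsep=2pt]
    \item Run a phase on $K$. If $v$ is given and $V\leq\beta_kv$, output the candidate of this phase and stop.
    \item If $V>0$, compute $\lambda$ and $s$ from Lemma~\ref{lemma:blame}, and put $\nu=s-(V/\beta_k)\lambda$. Add to $\sigma$ the largest multiple of $\nu$ that keeps all $\sigma_i\leq1$. Remove from $K$ the agents with $\sigma_i=1$.
    \item If $V=0$, or if more than $k+f$ agents have been removed, output the candidate with the smallest score so far and stop. Otherwise return to Step 1.
\end{enumerate}

\begin{claim}
\label{claim:gradient}
Let the non-faulty costs be $c$-splittable, $k\geq cf$ and $n>k+f$. Algorithm 2 uses at most $(k+f+1)\lceil dL^2/\epsilon^2\rceil$ rounds, and its running time is bounded by a polynomial that does not depend on $c$. Without a bound $v$, it is $(k+f,\beta_k)$-accurate. Given $v\geq v^*$, all but at most $k$ non-faulty agents have cost at most $\beta_kv+\epsilon$ at its output.
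\end{claim}

\begin{proof}
Since $\beta_k>1$, the first inequality in \eqref{eqn:blame} shows that $\nu$ is non-negative and non-zero when $V>0$. Every phase except possibly the last therefore removes an agent, and there are at most $k+f+1$ phases. The running time follows from Lemma~\ref{lemma:blame}.

Consider a phase with $V>\beta_kv^*$. By \eqref{eqn:blame},
\[
    \nu(\F)\geq V-\lambda(\H)v^*-\lambda(\F)\frac V{\beta_k}\geq\Big(1-\frac1{\beta_k}\Big)V=\frac{cf}{k+1}V,
    \qquad
    \nu(K)\leq\Big(c+1-\frac1{\beta_k}\Big)V.
\]
If $\lambda(\H)>0$, the second inequality is strict, and subtraction gives $\nu(\H)<cV$. If $\lambda(\H)=0$, then $\nu(\H)=0$. In both cases,
\[
    \nu(\H)<cV\leq\frac{k+1}f\,\nu(\F).
\]
We always have $\sigma(\F)\leq f$. Hence, as long as all completed phases had $V>\beta_kv^*$, we have $\sigma(\H)<k+1$. During that time at most $k$ non-faulty agents, and at most $k+f$ agents in all, have been removed, so Step 3 does not stop the algorithm.

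If no bound is given, the algorithm therefore reaches a phase with $V\leq\beta_kv^*$. The output has score at most $\beta_kv^*+\epsilon$, and it comes from a phase that omitted at most $k+f$ agents.

If $v$ is given, the algorithm stops at the first phase with $V\leq\beta_kv$. All earlier phases had $V>\beta_kv^*$, so this phase omitted at most $k$ non-faulty agents. Its score is at most $\beta_kv+\epsilon$.
\end{proof}

\noindent\textbf{Observation 2.}
The two algorithms complement each other. Fix $\delta>0$. If $c<1/\delta$, Algorithm 1 is polynomial. If $c\geq1/\delta$, the $f$ extra exceptions of Algorithm 2 number at most $\delta k$. Thus $((1+\delta)k,\beta_k)$-accuracy is achievable in polynomial time for $c$-separable costs even when $c$ is part of the input.

\section{Difficulty in improving the bounds}
\label{sec:hard}

We show that the trade-off is optimal even if the server holds all $n$ costs explicitly and the faulty agents answer consistently with theirs. Auxiliary notation in this section is independent of the earlier sections.

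An instance of \emph{Unique Games} is a bipartite multigraph with a permutation $\pi_e$ of a label set $[N]$ on each edge $e=(y,w)$. A labeling $\ell$ of the vertices satisfies $e$ if $\pi_e(\ell(y))=\ell(w)$. The Unique Games Conjecture \cite{Khot} states that for every $\zeta>0$ there is an $N$ for which it is NP-hard to distinguish instances where some labeling satisfies a $1-\zeta$ fraction of the edges from instances where none satisfies more than a $\zeta$ fraction.

\begin{claim}
\label{claim:hard}
Fix $c\geq1$, $\alpha>0$ and $\beta\geq1$ with $c/\alpha+1/\beta>1$, and assume the Unique Games Conjecture. There are constants $v,\epsilon>0$ for which the following is NP-hard. Given $n$ piecewise linear $c$-separable costs with $L=O(\sqrt d)$, and an integer $f<n/2$, distinguish between these cases:
\begin{itemize}[nosep]
    \item[] \emph{Yes:} at some $x\in\W$, all but at most $f$ of the costs are at most $v$.
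    \item[] \emph{No:} at every $x\in\W$, more than $(\alpha+1)f$ of the costs exceed $\beta v+\epsilon$.
\end{itemize}
For $c=1$ the costs have the form \eqref{eqn:meeting}.
\end{claim}

\subsection{A lemma on random restrictions}

Fix $u,\eta\in(0,1)$. Give $\{0,1\}^N$ the product measure in which each bit is $1$ with probability $u$. For $h:\{0,1\}^N\to[0,1]$, let $\widehat h(A)$, $A\subseteq[N]$, be its coefficients in the orthonormal product basis. The influence of coordinate $j$ is $\Inf_j(h)=\sum_{A\ni j}\widehat h(A)^2$. The operator $T_\rho$ averages $h$ over resampling each bit with probability $1-\rho$, and it multiplies $\widehat h(A)$ by $\rho^{|A|}$. Let $S\subseteq[N]$ contain each coordinate independently with probability $\eta$. Write $\overline h(z,S)$ for the mean of $h$ when the bits of $z$ in $S$ are resampled.

We use the following form of the ``It Ain't Over Till It's Over'' theorem \cite[Theorem 4.9]{MOO}. For all $u,\eta,\omega\in(0,1)$ there are $\kappa,\tau\in(0,1)$, independent of $N$, such that every $h:\{0,1\}^N\to[0,1]$ with mean $\omega$ and all influences at most $\tau$ satisfies
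\begin{align}
    \Pr_{z,S}\big[\,\overline h<2\kappa\,\big]\leq\omega/3.
    \label{eqn:moo}
\end{align}
Scaling $h$ down shows that \eqref{eqn:moo} also holds when the mean exceeds $\omega$.

\begin{lemma}
\label{lemma:restrict}
For all $u,\eta,\omega\in(0,1)$ there are $\rho,\tau\in(0,1)$ and an integer $M$, independent of $N$, with the following property. If $h:\{0,1\}^N\to[0,1]$ has $\E h\geq\omega$ and $\Inf_j(T_\rho h)\leq\tau$ for all $j$, then $\E(1-\overline h)^M\leq\omega$.
\end{lemma}

\begin{proof}
Take $\kappa$ and $\tau$ as above, so that \eqref{eqn:moo} applies to $T_\rho h$. Resampling $S$ removes exactly the basis terms that meet $S$. Therefore
\[
    \E\big(\overline h-\overline{T_\rho h}\big)^2=\sum_A(1-\eta)^{|A|}\big(1-\rho^{|A|}\big)^2\,\widehat h(A)^2\leq(1-\rho)^2\max_{m\geq0}m^2(1-\eta)^m.
\]
Choose $\rho$ so close to $1$ that this is at most $\kappa^2\omega/3$. Markov's inequality and \eqref{eqn:moo} then give $\Pr[\overline h<\kappa]\leq2\omega/3$. It remains to choose $M$ with $(1-\kappa)^M\leq\omega/3$.
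\end{proof}

\subsection{The reduction}

In the construction, an agent can force certain coordinates to be nearly zero, and it wants certain other coordinates to be one. In the Yes case, the faulty agents control a constant share of what each non-faulty agent wants. In the No case, any set containing a constant fraction of the agents denies one of its own members almost everything.

\begin{proof}[Proof of Claim~\ref{claim:hard}]
\textbf{Parameters.}
Let $v_0=\frac{1-(c+1)u}{1-u}$. As $u$ increases to $\min\{\frac1{\alpha+1},\frac1{c+1}\}$, the number $v_0$ tends to $[1-c/\alpha]_+$, which is less than $1/\beta$. We can therefore choose positive rationals $u<\frac1{c+1}$, $\eta$ and $\epsilon$ such that, with $v=v_0+2\eta$,
\[
    u+\eta<\tfrac12,\qquad\delta:=1-(\alpha+1)(u+\eta)>0,\qquad\beta v+\epsilon\leq1-\epsilon.
\]
Put $\omega=\epsilon\delta/(8c)$, and take $\rho,\tau,M$ from Lemma~\ref{lemma:restrict}. Choose $\zeta>0$ so small that
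\begin{align}
    (1+cM)\zeta\leq\eta^2,\qquad cM(1-\eta u)^{1/\zeta}\leq\epsilon/4,\qquad\zeta<c\,\omega(1-\rho)\tau^2/4.
    \label{eqn:zeta}
\end{align}
Take a Unique Games instance for this $\zeta$. For an edge $e$ and $z\in\{0,1\}^N$, let $\pi_ez$ be the string whose bit $\pi_e(j)$ is $z_j$.

\medskip\noindent\textbf{Agents and blocks.}
A \emph{type} is a pair $(w,z)$ of a right vertex and a string in $\{0,1\}^N$. Create agents of each type in numbers proportional to $\deg(w)\Pr[z]$, with a total $n$ for which $f=(u+\eta)n$ is an integer. A constant multiple of the number of edges suffices for $n$. A \emph{list} is a sequence of $M$ types. Create a block $b$ for every $c$-tuple of lists, with one coordinate $x_{b,r}$ for its $r$-th list.

An agent of type $(w,z)$ draws a random block as follows.
\begin{enumerate}[itemsep=2pt]
    \item Choose a uniform edge $e=(y,w)$ at $w$, and define $z^0$ by $\pi_ez^0=z$.
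    \item Define strings $z^1,\dots,z^c$ independently at each label $j$. If $z_j^0=1$, all their $j$-th bits are zero. If $z_j^0=0$, then $(z_j^1,\dots,z_j^c)$ equals each of the $c$ unit vectors with probability $\frac u{1-u}$, and is zero with the remaining probability $v_0$.
    \item For each $r\in[c]$, choose a set $S_r$ containing each label independently with probability $\eta$. Given these choices, generate the $M$ entries of list $r$ independently. For each entry, choose a uniform edge $e'=(y,w')$ at $y$, obtain $z'$ by resampling $z^r$ on $S_r$, and record the type $(w',\pi_{e'}z')$.
\end{enumerate}
For a uniformly random agent, each of the $1+cM$ edges used is uniformly distributed. Moreover, each of $z^0,\dots,z^c$ then has the product distribution and is independent of the edges.

Let $p_i(b)$ be the probability that agent $i$ draws $b$. Write $i\in(b,r)$ if the type of $i$ occurs in list $r$ of $b$, and $i\notin b$ if it occurs in none of the lists. Define
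\begin{align}
    Q_i(x)=\sum_{b:\,i\notin b}p_i(b)\Big[1-\sum_{r=1}^cx_{b,r}\Big]_+\;+\;\frac{2c}\epsilon\sum_{(b,r):\,i\in(b,r)}x_{b,r}.
    \label{eqn:hardcost}
\end{align}
These costs are $c$-separable and $O(\sqrt d)$-Lipschitz. For $c=1$ they have the form \eqref{eqn:meeting} on $\W$. Since $N$, $M$ and $c$ are constants, the construction takes polynomial time.

\medskip\noindent\textbf{The Yes case.}
Suppose a labeling $\ell$ satisfies a $1-\zeta$ fraction of the edges. The distribution of the edges drawn by an agent depends only on its vertex $w$. Call $w$ \emph{bad} if some of these edges is unsatisfied with probability greater than $\eta$. By Markov's inequality and \eqref{eqn:zeta}, at most an $\eta$ fraction of the agents have a bad vertex. Let $\F$ consist of the agents whose type $(w,z)$ has $w$ bad or $z_{\ell(w)}=1$. Then $|\F|\leq f$.

Set $x_{b,r}=1$ if every type in list $r$ of $b$ belongs to $\F$, and $x_{b,r}=0$ otherwise. Let $i\notin\F$. The second sum in \eqref{eqn:hardcost} vanishes. The first is at most the probability that $i$ draws a block with no list contained in $\F$.

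To bound this probability, put $j=\ell(y)$. If $e$ is satisfied, then $z_j^0=0$, and some $r$ has $z_j^r=1$ except with probability $v_0$. For that $r$, we have $j\notin S_r$ except with probability $\eta$. All the edges drawn are satisfied except with probability at most $\eta$. Outside these three failures, every entry $(w',\pi_{e'}z')$ of list $r$ has bit $\ell(w')$ equal to $1$, so the list is contained in $\F$. Hence $Q_i(x)\leq v_0+2\eta=v$.

\medskip\noindent\textbf{The No case.}
Suppose no labeling satisfies more than a $\zeta$ fraction of the edges. A random labeling satisfies a $1/N$ fraction on average, so $N\geq1/\zeta$. Assume for contradiction that at some $x$, at most $(\alpha+1)f$ costs exceed $\beta v+\epsilon$. Then the set $K=\{i:Q_i(x)\leq1-\epsilon\}$ has at least $\delta n$ agents. It is a union of types.

If list $r$ of $b$ meets $K$, the second sum in \eqref{eqn:hardcost} forces $x_{b,r}\leq\epsilon/(2c)$. Thus, if all lists of $b$ meet $K$, then $[1-\sum_rx_{b,r}]_+\geq1-\epsilon/2$.

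An agent rarely draws its own type. Indeed, given the edges and $z^0,\dots,z^c$, the bits of a single entry are independent, and each takes either value with probability at least $\eta u$. So the agent's type appears in its block with probability at most $cM(1-\eta u)^N\leq\epsilon/4$. For $i\in K$ it follows that
\[
    1-\epsilon\geq Q_i(x)\geq1-\frac\epsilon2-\frac\epsilon4-\Pr[\text{some list drawn by $i$ misses $K$}].
\]
Let a uniformly random agent draw a block, and let $\mathcal E$ be the event that the agent is in $K$ and some list misses $K$. We have shown that
\begin{align}
    \Pr[\mathcal E]\geq\delta\epsilon/4=2c\,\omega.
    \label{eqn:event}
\end{align}

For a right vertex $w$, let $h_w(z)$ be the indicator that $(w,z)\in K$. For a left vertex $y$, let $h_y(z)$ be the average of $h_w(\pi_ez)$ over the edges $e=(y,w)$ at $y$. Conditioned on $y$, the agent is in $K$ with probability $\E h_y$, and each list misses $K$ with probability $\E(1-\overline{h_y})^M$.

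Call $y$ \emph{influential} if $\Inf_j(T_\rho h_y)>\tau$ for some $j$. If $y$ is not influential, then $\Pr[\mathcal E\mid y]\leq c\,\omega$. This is immediate when $\E h_y<\omega$, and otherwise it follows from Lemma~\ref{lemma:restrict} and a union bound over the lists. By \eqref{eqn:event}, at least a $c\,\omega$ fraction of the edges have an influential left endpoint.

Label each influential $y$ with a label $j$ as above. Influence is convex, so the average of $\Inf_{\pi_e(j)}(T_\rho h_w)$ over the edges at $y$ exceeds $\tau$. Influences are at most $1$, so this quantity is at least $\tau/2$ on at least a $\tau/2$ fraction of those edges. On the other hand,
\[
    \sum_j\Inf_j(T_\rho h_w)=\sum_A|A|\rho^{2|A|}\,\widehat{h_w}(A)^2\leq\frac1{1-\rho}.
\]
Each $w$ therefore has at most $2/((1-\rho)\tau)$ labels of influence at least $\tau/2$. Give $w$ one of these uniformly at random, and label any remaining vertices arbitrarily. The expected fraction of satisfied edges is at least
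\[
    c\,\omega\cdot\frac\tau2\cdot\frac{(1-\rho)\tau}2>\zeta
\]
by \eqref{eqn:zeta}. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:main}]
Let $k=\lfloor\alpha f\rfloor$. If $c/\alpha+1/\beta\leq1$, then $\alpha>c$, so $k\geq cf$. Also $1/\beta_k=1-\frac{cf}{k+1}>1-c/\alpha\geq1/\beta$. Claim~\ref{claim:lp} gives the required algorithm.

Otherwise, suppose a polynomial-time $(k,\beta)$-accurate algorithm exists. Simulate it on an instance from Claim~\ref{claim:hard}, with every agent behaving according to its given cost. In the Yes case this is a valid execution with at most $f$ faulty agents and $v^*\leq v$. At the output, at most $k+f\leq(\alpha+1)f$ of the $n$ costs then exceed $\beta v+\epsilon$. In the No case more than $(\alpha+1)f$ do. Counting these costs distinguishes the two cases, so $\mathrm P=\mathrm{NP}$.
\end{proof}

\noindent\textbf{Observation 3.}
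The same simulation applies to an algorithm that is given $v\geq v^*$ and only has to meet the bound $\beta v+\epsilon$. Under the same assumptions, Algorithm 2 is therefore optimal for that version of the problem, for every fixed $c$ and fixed ratio $k/f$. Taking $c\geq\alpha$ also shows that no constants $\alpha,\beta$ are achievable for general convex costs.

\section{Summary}

For $c$-separable convex costs with fixed $c$, we gave a polynomial-time algorithm that holds all but $k$ non-faulty agents to $\frac{k+1}{k+1-cf}$ times the min-max optimum, up to an additive $\epsilon$. Under the Unique Games Conjecture and $\mathrm P\neq\mathrm{NP}$, the resulting curve $c/\alpha+1/\beta=1$ is the exact boundary of polynomial time. Subgradient descent with a rule for assigning blame reaches the same factor for any $c$ and for splittable costs, with $f$ more exceptions when the optimal value is unknown.

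Two questions remain. Our lower bound concerns constant factors as $f$ grows, so for $c=1$ and $k=f$ it does not decide whether the factor $f+1$ has the right order. We also do not know whether the $f$ extra exceptions of Algorithm 2 can be avoided in time polynomial in $c$.

\end{document}
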